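# The Minimax Error Exponent of the Data-Driven Nonparametric Existence Problem

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the existence problem of Liu, Liang and Cui. A testing sequence of length $n$ comes either from one of $M$ discrete distributions, or from a distribution at Chernoff information at least $\alpha$ from all of them. Each unknown distribution is represented by a training sequence of length $\beta n$. Those authors computed the error exponent of one plug-in test. We determine the largest exponent that any test can guarantee over the whole model, and we allow the number of unknown distributions to grow as $e^{nR}$. The exponent is positive exactly when $R<\beta\alpha$. It is given by one scalar equation, on every alphabet, if $R=0$, if $\beta\le1$, or if $R$ is close to $\beta\alpha$. The optimal test compares Gutman's statistic with this exponent. In contrast, the worst-case error of the plug-in test does not tend to zero.

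## I. INTRODUCTION

We consider a composite hypothesis testing problem with training data. There are $M$ distributions on a finite alphabet. Some are known, and the others are observed only through training sequences. Given a testing sequence, the *existence problem* asks whether its source is one of the $M$ distributions. Any other source is assumed to have Chernoff information at least $\alpha$ with each of them. A test is judged by the larger of its two error probabilities.

Liu, Liang and Cui [1] introduced this formulation. They showed that the exponent $\alpha$ is achievable when all distributions are known. Their Theorem 1 treats unknown distributions, for the test that substitutes empirical distributions into the KL divergence. It expresses the exponent of that test through nonconvex programs that depend on the unknown distributions. It gives no converse for a finite ratio $\beta$ of training to testing length, and no guarantee that can be evaluated before the distributions are known. The case of growing $M$ is posed in [1] as an open problem.

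### A. Contributions

We find the minimax exponent over all tests, for every growth rate $R$ of the number of unknown distributions (Theorem 1). Uniform exponential consistency is possible if and only if $R<\beta\alpha$. Above this rate, no test is asymptotically better than a coin toss in the worst case.

Our main result, Theorem 2, solves the resulting nonconvex optimization. For fixed $M$ and every $\beta$, the least favorable pair consists of a point mass and a Bernoulli distribution, whatever the alphabet. The same holds at all rates if $\beta\le1$, and at high rates if $\beta>1$. For fixed $M$, the optimal exponent approaches the parametric value $\alpha$ only at the speed $\log\log\beta/\log\beta$.

We also compare the optimal test with that of [1]. The latter has worst-case exponent zero. If all distributions are unknown and the alphabet exceeds an explicit size, the optimal test has a strictly larger exponent at every instance of full support.

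### B. Related Work

Classification from training sequences goes back to Ziv [3] and Gutman [4], and the statistic we use is Gutman's. Its optimality under Neyman–Pearson criteria has been refined and extended in [5]–[9]. Those works prescribe one type of error and optimize the other. Minimax sample complexities of two-sample testing, up to constant factors, are studied in [10].

The closest result is due to Ramdas [11, Theorem 10.3]. For two samples and a *fixed* alternative pair, he gives the optimal exponent of the sum of the errors, attained with a threshold that depends on the pair. At $R=0$, the formula in our Theorem 1 is the infimum of his formula over separated pairs, and we claim little novelty for that step. Our contributions are the evaluation of this infimum and the extension to $R>0$.

Exponentially many classes were studied by Li et al. [12] for the association problem under kernel and Kolmogorov–Smirnov separation. Afşer [13] gave error bounds for that problem under total variation separation. Neither work obtains matching exponents.

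Binary extremal distributions also occur in Sason's bounds on the Chernoff information at a given total variation [14]. Our Lemmas 2 and 3 bound an $L^p$ norm of a sum in terms of the overlap of the summands, in the spirit of the sharpened triangle inequalities of [15], [16]. Those papers use a symmetric overlap. The Chernoff constraint requires overlaps of all orders, and our proofs do not use their results.

### C. Organization

Section II defines the problem. Section III states and proves the main results. Section IV gives numerical values, and Section V concludes. The auxiliary inequalities are proved in the appendices.

## II. PROBLEM FORMULATION

Let $\mathcal Y$ be a finite alphabet with at least two symbols, and let $\Delta$ be the set of distributions on it. Logarithms are natural, $D$ is the KL divergence, and $h$ is the binary entropy. We write $B_x=(1-x,x,0,\dots,0)\in\Delta$. For $u\in[0,1]$, define
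$$Z_u(d,p)=\sum_{y:\,d(y)p(y)>0}d(y)^up(y)^{1-u},\qquad C(d,p)=\max_{u\in[0,1]}-\log Z_u(d,p).$$
Thus $C$ is the Chernoff information. Fix $\alpha>0$ and put $\varepsilon=e^{-\alpha}$. Note that $C(B_0,B_{1-\varepsilon})=\alpha$.

Among $p_1,\dots,p_M\in\Delta$, the first $M_1\ge0$ are known and the remaining $K=M-M_1\ge1$ are unknown. Each unknown $p_i$ generates an i.i.d. training sequence $\boldsymbol t_i$ of length $\bar n$. A source $p_s$ generates an i.i.d. testing sequence $\boldsymbol y$ of length $n$. All sequences are independent. The hypotheses are
$$H_0:\ \min_iC(p_s,p_i)\ge\alpha,\qquad H_1:\ p_s\in\{p_1,\dots,p_M\}.$$
We assume that $\bar n/n\to\beta\in(0,\infty)$ and $n^{-1}\log K\to R\in[0,\infty)$. The setting of [1] has fixed $M$, and hence $R=0$.

A test $\delta$ may be randomized and may depend on the known distributions. For an instance $(p_1,\dots,p_M)$, let $P_e(\delta)$ be the supremum of its error probability over the sources allowed by $H_0$ and $H_1$. Define
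$$\bar P_e(\delta)=\sup_{p_1,\dots,p_M}P_e(\delta),\qquad P_n^*=\inf_\delta\bar P_e(\delta).$$
We allow zero probabilities and repeated distributions. Remark 1 shows that excluding them does not change the minimax exponent.

We use two standard facts [2, Ch. 11]. Let $\gamma(\cdot)$ denote the type (empirical distribution), and let $T_n=\binom{n+|\mathcal Y|-1}{|\mathcal Y|-1}$ be the number of types of length $n$. First, a type $q$ has probability between $T_n^{-1}e^{-nD(q\|p)}$ and $e^{-nD(q\|p)}$ under $p$. Second, for $m\in\Delta$ and $0<u<1$,
$$uD(m\|d)+(1-u)D(m\|p)\ge-\log Z_u(d,p),\tag{1}$$
with equality when $m\propto d^up^{1-u}$. In particular,
$$C(d,p)\le\max\{D(m\|d),D(m\|p)\}.\tag{2}$$

## III. MAIN RESULTS

### A. Existence Problem: The Optimal Exponent

Gutman's statistic is
$$G_\beta(q,t)=\min_{r\in\Delta}\{D(q\|r)+\beta D(t\|r)\},$$
where the minimum is attained at $r=(q+\beta t)/(1+\beta)$. Define
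$$E(\alpha,\beta,R)=\inf_{\substack{q,t,d,p\in\Delta\\ C(d,p)\ge\alpha}}\max\Big\{G_\beta(q,t),\ D(q\|d)+[\beta D(t\|p)-R]_+\Big\}.\tag{3}$$
Taking $q=t=p=B_0$ and $d=B_{1-\varepsilon}$ shows that $E\le\alpha$.

Call a known index $i$ *matched* if $D(\gamma(\boldsymbol y)\|p_i)<\alpha$. Call an unknown index $i$ matched if
$$G_\beta(\gamma(\boldsymbol y),\gamma(\boldsymbol t_i))<E(\alpha,\beta,R).$$
The test $\delta^*$ decides $H_1$ if and only if some index is matched.

**Theorem 1.** *For all $\alpha,\beta>0$ and $R\ge0$,*
$$\lim_{n\to\infty}-\frac1n\log P_n^*=\lim_{n\to\infty}-\frac1n\log\bar P_e(\delta^*)=E(\alpha,\beta,R).$$
*If $\bar n=\beta n$ and $K=e^{nR}$, then $\bar P_e(\delta^*)\le2T_nT_{\bar n}e^{-nE(\alpha,\beta,R)}$.*

*Proof.* See Section III-D. □

To evaluate (3), define for $0\le x\le1-\varepsilon$
$$\begin{aligned}g_\beta(x)&=G_\beta(B_x,B_0)=(1+\beta)h\Big(\frac{x}{1+\beta}\Big)-h(x),\\ k(x)&=D(B_x\|B_{1-\varepsilon})=(1-x)\alpha-x\log(1-\varepsilon)-h(x).\end{aligned}$$
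The function $g_\beta$ increases strictly from $0$, and $k$ decreases strictly from $\alpha$ to $0$. Hence, for $0\le R<\alpha$, the equation
$$g_\beta(x)+R=k(x)\tag{4}$$
has a unique root $x\in(0,1-\varepsilon)$. Let $F(\alpha,\beta,R)=g_\beta(x)>0$ be the value of $g_\beta$ at this root.

**Theorem 2.** *The following hold on every finite alphabet with at least two symbols.*

*(a) If $\beta\ge1$, then*
$$E(\alpha,\beta,0)=F(\alpha,\beta,0).$$

*(b) If $\beta\le1$ and $0\le R<\beta\alpha$, then*
$$E(\alpha,\beta,R)=\beta F(\alpha,1/\beta,R/\beta).\tag{5}$$

*(c) If $\beta>1$, there is $R_0<\beta\alpha$, depending only on $\alpha$ and $\beta$, such that (5) holds for $R_0\le R<\beta\alpha$.*

*In each case, (3) is attained with $\{d,p\}=\{B_0,B_{1-\varepsilon}\}$ and with $q,t$ supported on the first two symbols.*

*Proof.* See Section III-D. □

Parts (a) and (b) settle the setting of [1] for every $\beta\in(0,\infty)$. The answer does not depend on $M$, $M_1$ or $|\mathcal Y|$. The next corollary answers the question of [1] about growing $M$ for the existence problem.

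**Corollary 1.** *$E(\alpha,\beta,R)>0$ if and only if $R<\beta\alpha$. If $R>\beta\alpha$, then $P_n^*\to1/2$.*

*Proof.* $E$ is nonincreasing in $R$, and by (5) it is positive just below $\beta\alpha$. For $R\ge\beta\alpha$, the choice $q=t=d=B_0$, $p=B_{1-\varepsilon}$ gives $E=0$.

Now let $R>\beta\alpha$, let the source be $B_0$, and let every known distribution be $B_{1-\varepsilon}$. Compare two situations. In the first, every unknown distribution is $B_{1-\varepsilon}$. In the second, one uniformly chosen unknown distribution is replaced by $B_0$.

The likelihood ratio of the second situation to the first is $L/(K\varepsilon^{\bar n})$, where $L$ counts the training sequences of type $B_0$. In the first situation this ratio has mean $1$ and variance at most $1/(K\varepsilon^{\bar n})\to0$. The total variation distance therefore vanishes, and the two errors sum to at least $1-o(1)$. A fair coin attains $1/2$. □

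We next compare $\delta^*$ with the test $\delta_{\rm GL}$ of [1, Theorem 1]. That test decides $H_1$ if $D(\gamma(\boldsymbol y)\|p_i)\le\alpha$ for some known $i$, or if $D(\gamma(\boldsymbol y)\|\gamma(\boldsymbol t_i))\le\alpha$ for some unknown $i$.

**Corollary 2.** *Let $M$ be fixed.*

*(a) $\liminf_n\bar P_e(\delta_{\rm GL})\ge1/2$, whereas $\bar P_e(\delta^*)$ decays exponentially.*

*(b) If $M_1=0$ and $|\mathcal Y|>1+\beta M/E(\alpha,\beta,0)$, then $\delta^*$ has a strictly larger error exponent than $\delta_{\rm GL}$ at every instance of full support.*

*Proof.* (a) Take $p_s=B_0$ and $p_i=B_{1-\varepsilon}$ for all $i$. Then $\delta_{\rm GL}$ errs whenever the first symbol has frequency at least $\varepsilon$ in $\boldsymbol t_M$. The probability of this event tends to $1/2$.

(b) Let $p_s=p_1$. With probability tending to one, $\boldsymbol y$ contains every symbol. With probability at least $(1-1/|\mathcal Y|)^{M\bar n}$, every $\boldsymbol t_i$ omits the least likely symbol of $p_i$. When both events occur, all the divergences in $\delta_{\rm GL}$ are infinite and it errs. Its exponent is thus at most $\beta M/(|\mathcal Y|-1)<E(\alpha,\beta,0)$. □

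We do not claim instance-by-instance dominance on small alphabets.

### B. Joint Existence and Association

The same test can also identify the source, with no loss in the exponent.

**Corollary 3.** *Let $M$ be fixed, and assume also that $C(p_i,p_j)\ge\alpha$ for $i\ne j$. Output $i$ if it is the only matched index, and output $H_0$ otherwise. For this $(M+1)$-ary problem, the worst-case error has exponent at least $E(\alpha,\beta,0)$. If $|\mathcal Y|\ge M+1$, no rule has a larger worst-case exponent.*

*Proof.* Under $H_0$, an error requires a false match. Under $p_s=p_i$, it requires that $i$ is not matched or that some $j\ne i$ is matched. The source $p_i$ satisfies $H_0$ relative to the other distributions, so the bounds in the proof of Theorem 1 cover all these events.

For the converse, let $p_1,\dots,p_{M-1}$ be point masses on distinct symbols other than the first two. Apply the converse of Theorem 1 to $p_M$ alone, using the binary minimizer of Theorem 2. □

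### C. Computation of the Error Exponent

In the cases of Theorem 2, the exponent and the threshold are found by bisection in (4). This equation also shows how much training is needed to approach the parametric exponent.

**Corollary 4.** *For fixed $\alpha$, as $\beta\to\infty$,*
$$\alpha-E(\alpha,\beta,0)\sim\alpha\,\frac{\log\log\beta}{\log\beta}.$$

*Proof.* Equation (4) reads $x\log(1+\beta)+x\log(1/x)+O(x)=\alpha$, so $x\sim\alpha/\log\beta$. Then $\alpha-E=\alpha-k(x)=h(x)+O(x)\sim x\log(1/x)$. □

For $\beta>1$ and $0<R<R_0$, formula (3) is exact, but we have not reduced it to a scalar equation. In this range,
$$F(\alpha,1,R/\beta)\le E(\alpha,\beta,R)\le\min\{F(\alpha,\beta,0),\ \beta F(\alpha,1/\beta,R/\beta)\}.$$
The lower bound follows from $G_\beta\ge G_1$, $[\beta z-R]_+\ge[z-R/\beta]_+$ and Theorem 2(b). The upper bound follows from the two configurations in the proof of Theorem 2.

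### D. Technical Proofs

*Proof of Theorem 1.* Write $E=E(\alpha,\beta,R)$ and $c_n=\min\{1,\bar n/(\beta n)\}\to1$.

*Achievability.* Let $p_s=p_i$. If $i$ is known, it fails to be matched with probability at most $T_ne^{-n\alpha}$. If $i$ is unknown, the pair $(\boldsymbol y,\boldsymbol t_i)$ has types $(q,t)$ with probability at most
$$e^{-nD(q\|p_i)-\bar nD(t\|p_i)}\le e^{-c_nnG_\beta(q,t)}.$$
So $i$ fails to be matched with probability at most $T_nT_{\bar n}e^{-c_nnE}$.

Now let $p_s=d$ satisfy $H_0$. By (2), a match with any known index forces $D(\gamma(\boldsymbol y)\|d)\ge\alpha$. This has probability at most $T_ne^{-n\alpha}$.

For the unknown indices, fix types with $G_\beta(q,t)<E$, and let $j>M_1$ minimize $D(t\|p_j)$. By (3),
$$D(q\|d)+[\beta D(t\|p_j)-R]_+\ge E.$$
The probability that $\boldsymbol y$ has type $q$ and some training sequence has type $t$ is therefore at most
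$$e^{-nD(q\|d)}\min\{1,Ke^{-\bar nD(t\|p_j)}\}\le e^{-c_nnE+|\log K-c_nnR|}.$$
Summing over types and using $E\le\alpha$ gives both achievability statements.

*Converse.* We use the standard device of planting one sequence at a random index. Fix $(q,t,d,p)$ feasible in (3), with finite objective value $\lambda$, and put $r=(q+\beta t)/(1+\beta)$. Choose types $q_n\to q$ and $t_n\to t$, of lengths $n$ and $\bar n$, with supports inside those of $q$ and $t$. Let all known distributions equal $p$, and let $J$ be uniform on the unknown indices. Consider three laws for the data:

- Under $Q_0$, every $p_i$ equals $p$, and $p_s=d$.
- Under $Q_1$, $p_s=p_J=r$, and every other $p_i$ equals $p$.
- Under $Q$, $\boldsymbol y$ and $\boldsymbol t_J$ are uniform on the type classes of $q_n$ and $t_n$, and the other training sequences are drawn from $p$.

Let $A_n$ be the probability that two sequences drawn from $r$ have types $(q_n,t_n)$. Let $A_n'$ be the probability of type $q_n$ under $d$, and $\pi_n$ that of type $t_n$ under $p$. Let $L$ count the training sequences of type $t_n$. Then
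$$Q_1\ge A_nQ,\qquad \frac{dQ}{dQ_0}=\mathbf 1\{\gamma(\boldsymbol y)=q_n\}\,\frac{L}{A_n'K\pi_n}.$$

By Markov's inequality, the event $\{L\le2(1+K\pi_n)\}$ has $Q$-probability at least $1/2$. On this event, $Q_0\ge\frac14A_n'\min\{1,K\pi_n\}\,Q$. Hence every test satisfies
$$2\bar P_e(\delta)\ge Q_1(\delta=0)+Q_0(\delta=1)\ge\tfrac12\min\big\{A_n,\ \tfrac14A_n'\min\{1,K\pi_n\}\big\}=e^{-n\lambda+o(n)}.$$
Taking the infimum over $(q,t,d,p)$ completes the proof. □

**Remark 1.** The converse remains valid for distinct distributions of full support. If $C(d,p)>\alpha$, the separation persists near $(d,p)$, because $C$ is lower semicontinuous. Fix distinct known distributions of full support near $p$. For each $n$, the error probabilities are continuous in the remaining distributions, so these can be perturbed as well.

A pair with $C(d,p)=\alpha$ is a limit of pairs with $C>\alpha$, and a finite objective value in (3) is continuous along such a limit. To construct these pairs, let $u$ attain $C(d,p)$.

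- If $u>0$ and $p$ vanishes at some symbol, move a little mass of $d$ from the common support to that symbol.
- If $u<1$ and $d$ vanishes at some symbol, do the same with the roles exchanged.
- Otherwise both have full support. Replace $d$ by $d+\eta(d-p)$ for small $\eta>0$.

Each move decreases $Z_u$, the last by concavity.

The proof of Theorem 2 uses three lemmas. For $a,b>0$, $0<s<1$ and $z\in[0,1]$, define
$$S_s(a,b;z)=\Big(a^{1/s}(1-z)+(az^s+b)^{1/s}\Big)^s.$$
This is the $\ell^{1/s}$ norm of the vector $aB_{1-z}^s+bB_0^s$, with powers taken coordinatewise.

**Lemma 1.**

*(i) $S_s(a,b;z)$ is nondecreasing in $z$.*

*(ii) $S_s(a,b;z^{1/s})$ is nondecreasing in $s$.*

*(iii) If $s\le1/2$ and $a\le b$, then $S_s(b,a;z)\le S_s(a,b;z)$.*

*(iv) If $1/2\le v<1$, then $S_{1-v}(b,a;z)\le S_v(a,b;z)$.*

**Lemma 2.** *If $\max\{s,1-s\}\le u\le1$, then for all $r,d,p\in\Delta$,*
$$aZ_s(d,r)+bZ_s(p,r)\le S_s\big(a,b;Z_u(d,p)^{1/u}\big).$$

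**Lemma 3.** *Let $s\le1/2$ and $C(d,p)\ge\alpha$. For $r\in\Delta$, put $X=Z_s(d,r)$ and $Y=Z_s(p,r)$. Then for all $a,b>0$,*
$$a\min\{X,Y\}+b\max\{X,Y\}\le S_s(a,b;\varepsilon).$$

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B. Together they give the following sharp inequality between divergences.

**Proposition 1.** *Let $\beta>0$ and $0\le R<\alpha$. Let $x$ solve (4), and put $\lambda=g_\beta(x)$ and $w=1/(1+\beta)$. Define $\sigma$ by*
$$\operatorname{logit}x=\sigma\operatorname{logit}(1-\varepsilon)+(1-\sigma)\operatorname{logit}(wx),\tag{6}$$
*where $\operatorname{logit}x=\log\frac{x}{1-x}$. Suppose that*
$$G_\beta(q,t)<\lambda,\qquad D(q\|d)+\beta D(t\|p)<\lambda+R.\tag{7}$$
*Then $C(d,p)<\alpha$ in each of the following cases:*

*(i) $\beta\ge1$;*

*(ii) $\sigma\le1/2$, $\lambda\le\beta\sigma R$ and $\beta D(t\|p)<\lambda$.*

*Proof.* Since $wx<x<1-\varepsilon$, we have $0<\sigma<1$.

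*Step 1: the extremal configuration.* Put $d_*=B_{1-\varepsilon}$, $p_*=B_0$ and $r_*=B_{wx}$. Let $X_*=Z_\sigma(d_*,r_*)$ and $Y_*=Z_\sigma(p_*,r_*)$. By (6),
$$B_x=d_*^\sigma r_*^{1-\sigma}/X_*,\qquad B_0=p_*^\sigma r_*^{1-\sigma}/Y_*.$$
The equality case of (1) gives
$$-\log(X_*Y_*^\beta)=(1-\sigma)g_\beta(x)+\sigma k(x)=\lambda+\sigma R.$$

Set $a=w/X_*$ and $b=(1-w)/Y_*$. Then
$$(ad_*^\sigma+bp_*^\sigma)\,r_*^{1-\sigma}=wB_x+(1-w)B_0=r_*.$$
Thus $ad_*^\sigma+bp_*^\sigma=r_*^\sigma$, and
$$S_\sigma(a,b;\varepsilon)=1.\tag{8}$$
The weighted AM–GM inequality gives $aX+bY\ge(X/X_*)^w(Y/Y_*)^{1-w}$ for all $X,Y\ge0$. Hence
$$XY^\beta>e^{-\lambda-\sigma R}\quad\Longrightarrow\quad aX+bY>1.\tag{9}$$

*Step 2: the consequence of (7).* Let $r=wq+(1-w)t$, $X_s=Z_s(d,r)$ and $Y_s=Z_s(p,r)$. For every $0<s\le\sigma$, (1) and (7) give
$$-\log(X_sY_s^\beta)\le(1-s)G_\beta(q,t)+s\big[D(q\|d)+\beta D(t\|p)\big]<\lambda+\sigma R.\tag{10}$$
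Assume now, for a contradiction, that $C(d,p)\ge\alpha$.

*Step 3: the case $\sigma\le1/2$.* Let $X=\min\{X_\sigma,Y_\sigma\}$ and $Y=\max\{X_\sigma,Y_\sigma\}$. We claim that $XY^\beta>e^{-\lambda-\sigma R}$.

If $\beta\ge1$ or $X_\sigma\le Y_\sigma$, then $XY^\beta\ge X_\sigma Y_\sigma^\beta$, and the claim follows from (10). Otherwise we are in case (ii), with $X_\sigma>Y_\sigma$. By (1),
$$-\beta\log Y_\sigma\le(1-\sigma)\beta D(t\|r)+\sigma\beta D(t\|p)<\lambda.$$
Therefore $XY^\beta\ge Y_\sigma^{1+\beta}>e^{-\lambda-\lambda/\beta}\ge e^{-\lambda-\sigma R}$, which proves the claim.

By (9), $aX+bY>1$. This contradicts Lemma 3 and (8).

*Step 4: the case $\sigma>1/2$.* Choose $u\in[0,1]$ with $Z_u(d,p)\le\varepsilon$. Put $\bar u=\max\{u,1-u\}$ and $v=\min\{\bar u,\sigma\}$, so that $1/2\le v\le\sigma$.

If $u\ge1/2$, take $s=v$. Lemma 2 and Lemma 1(i) give
$$aX_s+bY_s\le S_v(a,b;\varepsilon^{1/\bar u}).$$
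If $u<1/2$, take $s=1-v$. Apply Lemma 2 with $(d,a)$ and $(p,b)$ exchanged, and then Lemma 1(i) and (iv):
$$aX_s+bY_s\le S_{1-v}(b,a;\varepsilon^{1/\bar u})\le S_v(a,b;\varepsilon^{1/\bar u}).$$

In both cases $s\le\sigma$. Moreover, $S_v(a,b;\varepsilon^{1/\bar u})\le S_\sigma(a,b;\varepsilon)=1$. If $v=\sigma$, this follows from Lemma 1(i). If $v=\bar u$, it follows from Lemma 1(ii) and then (i). Thus $aX_s+bY_s\le1$, which contradicts (9) and (10). □

*Proof of Theorem 2.* (a) Let $x$ solve (4) with $R=0$. The configuration
$$q=B_x,\qquad t=p=B_0,\qquad d=B_{1-\varepsilon}$$
has objective value $F(\alpha,\beta,0)$ in (3). A smaller value would imply (7), which Proposition 1(i) excludes.

(b), (c) Put $\beta'=1/\beta$, $R'=R/\beta$ and $\lambda'=F(\alpha,\beta',R')$, with corresponding root $x$. Note that $G_\beta(q,t)=\beta G_{\beta'}(t,q)$. The configuration
$$q=d=B_0,\qquad t=B_x,\qquad p=B_{1-\varepsilon}$$
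therefore has objective value $\beta\lambda'$. Any configuration with a smaller value would satisfy
$$G_{\beta'}(t,q)<\lambda',\qquad D(t\|p)+\beta'D(q\|d)<\lambda'+R',\qquad \beta'D(q\|d)<\lambda'.$$
Apply Proposition 1 with parameters $(\beta',R')$ and with $(q,d)$ and $(t,p)$ exchanged.

If $\beta\le1$, case (i) gives $C(d,p)<\alpha$, so the configuration is infeasible. This proves (b).

If $\beta>1$, case (ii) gives the same conclusion provided that $\sigma\le1/2$ and $\lambda'\le\beta'\sigma R'$. As $R\uparrow\beta\alpha$, we have $x\to0$ and $\lambda'=O(x)$, while (6) gives
$$\sigma\sim\frac{\log(1+\beta')}{\log(1/x)}.$$
Both conditions thus hold for all $R$ sufficiently close to $\beta\alpha$. This proves (c). □

## IV. NUMERICAL RESULTS

We evaluate Theorem 2 at $\alpha=\log2$. For $R=0$ and $\beta\ge1$, equation (4) becomes $(1+\beta)h(x/(1+\beta))=\log2$, and $E=\log2-h(x)$.

| $\beta$ | $1$ | $3$ | $10$ | $10^2$ | $10^4$ |
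|---|---|---|---|---|---|
| $x$ | 0.220 | 0.167 | 0.127 | 0.086 | 0.053 |
| $E$ | 0.166 | 0.242 | 0.312 | 0.400 | 0.487 |
| $E/\alpha$ | 0.24 | 0.35 | 0.45 | 0.58 | 0.70 |

Training sequences ten thousand times longer than the testing sequence guarantee only about 70% of the parametric exponent.

For $\beta=1$, the rates $R=0.2,\ 0.4,\ 0.6$ give $E\approx0.098,\ 0.048,\ 0.011$. For $\beta=1$ and $M=2$, Corollary 2(b) applies to every alphabet with at least 14 symbols.

## V. CONCLUSION

We have determined the minimax error exponent of the existence problem, for a fixed or an exponentially growing number of distributions. With $\bar n$ training samples for each, the critical number of unknown distributions is $e^{\alpha\bar n}$ on the exponential scale. For fixed $M$, the exponent comes from a single binary example on every alphabet. It remains open to identify the least favorable distributions for $\beta>1$ at intermediate rates.

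## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

Write $\omega=1/s$.

*Proof of Lemma 1.* By continuity, we may assume $0<z<1$.

(i) We have $S_s^\omega=a^\omega+(az^s+b)^\omega-(az^s)^\omega$. The function $c\mapsto(c+b)^\omega-c^\omega$ is increasing.

(ii) Let $S=S_s(a,b;z^{1/s})$. Then
$$S^\omega+(az)^\omega=a^\omega+(az+b)^\omega,$$
and both $a$ and $az+b$ lie in $[az,S]$. For $\omega'>\omega$, convexity of $c\mapsto c^{\omega'/\omega}$ gives
$$S^{\omega'}+(az)^{\omega'}\ge a^{\omega'}+(az+b)^{\omega'}.$$
Hence $S\ge S_{1/\omega'}(a,b;z^{\omega'})$.

(iii) Define
$$H(c,c')=(c+c')^\omega-c^\omega-c'^\omega=\omega(\omega-1)\,cc'\int_0^1\!\!\int_0^1(\xi c+\zeta c')^{\omega-2}\,d\xi\,d\zeta.$$
Then $S_s(a,b;z)^\omega=a^\omega+b^\omega+H(z^sa,b)$. For $\omega\ge2$, the function $\ell\mapsto H(ce^\ell,ce^{-\ell})$ is even. It is also convex, because the integrand is log-convex in $\ell$. So, for a fixed product of its arguments, $H$ is nondecreasing in the absolute logarithm of their ratio.

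The pairs $(z^sa,b)$ and $(z^sb,a)$ have the same product. When $a\le b$, the first has the larger absolute log-ratio.

(iv) This is a two-point inequality of Hausdorff–Young type, which we prove directly. Put $\mu=1/v\le2$, $\nu=1/(1-v)\ge2$ and $c=(1-z)/z$. By homogeneity, take $a=\theta$ and $b=z^v(1-\theta)$ with $0<\theta<1$. Then
$$\begin{aligned}S_v(a,b;z)^\nu&=z^\nu(1+c)(1+c\theta^\mu)^{\nu-1},\\ S_{1-v}(b,a;z)^\nu&=z^\nu\big[c(1-\theta)^\nu+(1+c\theta)^\nu\big].\end{aligned}$$
With $U=1+c$ and $V=1+c\theta^\mu$, we must show that
$$\Lambda(c):=UV^{\nu-1}-(1+c\theta)^\nu\ge c(1-\theta)^\nu.$$

Hölder's inequality gives $\Lambda\ge0$. Differentiating in $c$,
$$\frac{\Lambda''(c)}{\nu(\nu-1)}=\frac2\nu\theta^\mu V^{\nu-2}+\frac{\nu-2}\nu\theta^{2\mu}UV^{\nu-3}-\theta^2(1+c\theta)^{\nu-2}.$$
By AM–GM, the first two terms sum to at least $\theta^2(UV^{\nu-1})^{(\nu-2)/\nu}$. Since $\Lambda\ge0$, it follows that $\Lambda''\ge0$. As $\Lambda(0)=0$, we get $\Lambda(c)\ge c\Lambda'(0)$.

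It remains to show that
$$\chi(\theta):=\Lambda'(0)-(1-\theta)^\nu=1+(\nu-1)\theta^\mu-\nu\theta-(1-\theta)^\nu\ge0.$$
For $\nu=2$, $\chi$ vanishes identically. For $\nu>2$, both $\chi$ and $\chi'$ vanish at $0$ and at $1$. Also, $\chi''<0$ exactly when
$$\theta^{2-\mu}(1-\theta)^{\nu-2}>\frac{\mu-1}{\nu-1}.$$
The left side is log-concave and vanishes at both endpoints, so this condition defines an interior interval. On the two outer intervals $\chi$ is convex, and hence nonnegative. On the middle interval it is concave with nonnegative endpoint values. □

*Proof of Lemma 2.* By Hölder's inequality,
$$aZ_s(d,r)+bZ_s(p,r)\le\|ad^s+bp^s\|_\omega.$$
For $z\ge0$, define
$$\phi(z)=(az^{s/u}+b)^\omega-(az^{s/u})^\omega=\omega\int_0^b(az^{s/u}+c)^{\omega-1}\,dc.$$
The integrand is the function $(az^{s/u}+c)^{u/s}$ raised to the power $(1-s)/u$. That function is concave in $z$ because $s\le u$, and the power is at most one. So $\phi$ is concave. Jensen's inequality gives
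$$\|ad^s+bp^s\|_\omega^\omega=a^\omega+\sum_{y:\,p(y)>0}p(y)\,\phi\Big(\frac{d(y)^u}{p(y)^u}\Big)\le a^\omega+\phi\big(Z_u(d,p)\big).$$
The right side equals $S_s(a,b;Z_u(d,p)^{1/u})^\omega$. □

## APPENDIX B
## PROOF OF LEMMA 3

Put $\omega=1/s\ge2$ and $\kappa=\omega-1\ge1$. For $\xi,\zeta\ge0$, define
$$f(\xi)=\xi^\omega-\omega\xi+\kappa\ge0,\qquad J(\xi,\zeta)=\xi\zeta(\log\zeta-\kappa\log\xi-1),$$
with $J=0$ when $\xi\zeta=0$.

*Step 1: a scalar inequality.* We show that for $\tau>1$ and $\theta=\tau^{-\kappa}$,
$$(1-\theta)J(\xi,\zeta)\le\theta\xi^\omega-\omega\xi+\kappa+(\tau-1)f(\zeta).\tag{11}$$
For every $v>0$, the tangent bound $\xi\log\xi\ge\xi\log v+\xi-v$ gives, when $\zeta>0$,
$$J(\xi,\zeta)\le\zeta\big[\kappa v+\xi(\log\zeta-\kappa\log v-\omega)\big].\tag{12}$$

First let $0<\zeta\le1$. Put $\eta=1-\zeta^\kappa$ and $v=1+\eta/\kappa$. Then
$$\kappa\log v-\log\zeta\ge\Big(\eta-\frac{\eta^2}{2\kappa}\Big)+\frac1\kappa\Big(\eta+\frac{\eta^2}2\Big)=\omega(v-1).$$
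Let $\varphi=f(\zeta)/\kappa\in[0,1]$, and note that $\zeta v=1-\varphi$. Now (12) yields
$$J\le(1-\varphi)(\kappa-\omega\xi),$$
which also holds at $\zeta=0$. It suffices to check that
$$\theta\xi^\omega-\omega\xi+\kappa+(\tau-1)\kappa\varphi-(1-\theta)(1-\varphi)(\kappa-\omega\xi)\ge0.$$
This expression is affine in $\varphi$. It equals $\theta f(\xi)\ge0$ at $\varphi=0$, and $\tau f(\xi/\tau)\ge0$ at $\varphi=1$.

Now let $\zeta>1$. Choose $v$ so that $\log\zeta-\kappa\log v-\omega=-\omega/\zeta$. Then (12) gives
$$J\le\kappa\psi(\zeta)-\omega\xi,\qquad \psi(\zeta)=\big(\zeta e^{1/\zeta-1}\big)^{\omega/\kappa}.$$
Since $\omega/\kappa\le2$, we have $\psi(\zeta)\le\zeta^2$ for $\zeta\ge1$. Hence
$$\kappa^2\psi'(\zeta)=\kappa\omega\,\psi(\zeta)\frac{\zeta-1}{\zeta^2}\le\kappa\omega(\zeta-1)\le\omega(\zeta^\kappa-1)=f'(\zeta).$$
Integrating from $1$ gives $J\le\kappa-\omega\xi+f(\zeta)/\kappa$. Inequality (11) follows from $\theta f(\xi)\ge0$ and $1-\theta\le\kappa(\tau-1)$.

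*Step 2: a distribution close to $d$.* We prove the following statement.

> If $aX+bY>S_s(a,b;\varepsilon)$ for some $a,b>0$, then the distribution $m\propto r^{1-2s}d^sp^s$ on the support of $r$ is well defined, and $D(m\|d)<\alpha$.

Scale $(a,b)$ so that $S_s(a,b;\varepsilon)=1$. Put
$$\rho=(a\varepsilon^s+b)^\omega=1-a^\omega(1-\varepsilon),\qquad \tau=\frac{\rho^s}{a\varepsilon^s}=1+\frac b{a\varepsilon^s}.$$
On the support of $r$, define
$$\xi=\Big(\frac{\rho d}{\varepsilon r}\Big)^s,\qquad \zeta=\Big(\frac{\rho p}{r}\Big)^s.$$
With expectations taken under $r$,
$$\mathbb E\xi^\omega\le\frac\rho\varepsilon=\rho+\tau^\omega(1-\rho),\qquad \mathbb E\zeta^\omega\le\rho,\qquad \mathbb E\xi+(\tau-1)\mathbb E\zeta=\tau(aX+bY)>\tau.$$
Take expectations in (11) and use $\theta\tau^\omega=\tau$:
$$(1-\theta)\,\mathbb EJ<\theta\rho+\tau(1-\rho)+(\tau-1)\rho+\kappa\tau-\omega\tau=-(1-\theta)\rho.$$

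Thus $\mathbb EJ<-\rho$. In particular, $c:=\mathbb E[\xi\zeta]/\rho$ is positive, and $m=r\xi\zeta/(c\rho)$. On the support of $m$, we have $m/d=\zeta\xi^{-\kappa}/(c\varepsilon)$. Therefore
$$D(m\|d)=\frac{\mathbb EJ}{c\rho}+1-\log c+\alpha<1-\frac1c-\log c+\alpha\le\alpha.$$

*Step 3: conclusion.* By symmetry, assume $X\le Y$. Suppose that $aX+bY>S_s(a,b;\varepsilon)$. Step 2 gives $D(m\|d)<\alpha$.

The distribution $m$ does not depend on $(a,b)$, and it is unchanged when $d$ and $p$ are exchanged. If $a\ge b$, then
$$aY+bX\ge aX+bY>S_s(a,b;\varepsilon).$$
If $a<b$, Lemma 1(iii) gives
$$bY+aX>S_s(a,b;\varepsilon)\ge S_s(b,a;\varepsilon).$$
In either case, Step 2 applies with $d$ and $p$ exchanged, and yields $D(m\|p)<\alpha$. By (2), $C(d,p)<\alpha$, which is a contradiction. □

## REFERENCES

[1] Y. Liu, Y. Liang, and S. Cui, "Data-driven nonparametric existence and association problems," arXiv:1711.08420, 2017.

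[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inf. Theory*, vol. 34, no. 2, 1988.

[4] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, no. 2, 1989.

[5] L. Zhou, V. Y. F. Tan, and M. Motani, "Second-order asymptotically optimal statistical classification," *Information and Inference*, vol. 9, no. 1, 2020.

[6] J. Unnikrishnan, "Asymptotically optimal matching of multiple sequences to source distributions and training sequences," arXiv:1412.2543, 2014.

[7] L. Zhou, Q. Wang, J. Wang, L. Bai, and A. O. Hero, "Large and small deviations for statistical sequence matching," arXiv:2407.02816, 2024.

[8] A. Grootveld, B. Chen, and V. Gandikota, "Asymptotically optimal tests for one- and two-sample problems," arXiv:2601.11727, 2026.

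[9] K. V. Harsha, J. Ravi, and T. Koch, "Second-order asymptotics of two-sample tests," arXiv:2601.09196, 2026.

[10] P. R. Gerber, Y. Han, and Y. Polyanskiy, "Minimax optimal testing via classification," in *Proc. Conf. Learning Theory*, 2023.

[11] A. Ramdas, "Log-optimal two-sample testing by betting," arXiv:2611.19062, 2026.

[12] Q. Li, T. Wang, D. J. Bucci, Y. Liang, B. Chen, and P. K. Varshney, "Nonparametric composite hypothesis testing in an asymptotic regime," arXiv:1712.03296, 2017.

[13] H. Afşer, "Statistical classification via robust hypothesis testing: Non-asymptotic and simple bounds," arXiv:2108.12607, 2021.

[14] I. Sason, "On the Rényi divergence, joint range of relative entropies, and a channel coding theorem," arXiv:1501.03616, 2015.

[15] E. A. Carlen, R. L. Frank, P. Ivanisvili, and E. H. Lieb, "Inequalities for $L^p$-norms that sharpen the triangle inequality and complement Hanner's inequality," arXiv:1807.05599, 2018.

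[16] P. Ivanisvili and C. Mooney, "Sharpening the triangle inequality: Envelopes between $L^2$ and $L^p$ spaces," arXiv:1902.02329, 2019.
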